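# A Short Proof of the Self-adjusting Coverage Algorithm Theorems

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorems of Karp, Luby, and Madras on estimating the size of a union of $m$ finite sets. The sets have known sizes, can be sampled uniformly, and admit membership tests. For $0<\varepsilon,\delta<1$, we show that with a budget of $8(1+\varepsilon)m\ln(2/\delta)/\varepsilon^2$ steps, both estimators of their self-adjusting coverage algorithm have relative error at most $\varepsilon$ with probability at least $1-\delta$. This contains their Theorems I and II, for the same algorithm and with no loss in the constants. The original proof studies the length of a trial, which is a mixture of geometric random variables. The proof given here never considers this distribution. It counts certain marked steps in two ways, and an exchange of indices reduces the analysis to two independent binomial random variables.

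## 1. Introduction

In the union of sets problem we are given finite sets $D_1,\dots,D_m$, not all empty, and we want to know the size of $D=D_1\cup\dots\cup D_m$. We assume that three operations are available for each $i$:

1. Compute $|D_i|$.
2. Draw a uniformly random element of $D_i$, if $D_i$ is nonempty.
3. Decide whether a given element lies in $D_i$.

The best known instance is DNF counting, where $D_i$ consists of the truth assignments satisfying the $i$th clause of a formula in disjunctive normal form. Exact DNF counting is #P-complete [Va]. One therefore asks for an $\varepsilon,\delta$ approximation algorithm, that is, a randomized algorithm whose output lies between $(1-\varepsilon)|D|$ and $(1+\varepsilon)|D|$ with probability at least $1-\delta$.

Karp, Luby, and Madras [KLM] proved that their self-adjusting coverage algorithm achieves this with $O(m\ln(2/\delta)/\varepsilon^2)$ operations. The dependence on $m$ and $\varepsilon$ is optimal in this model [BLN]. Our aim is a simpler proof of their result. Section 2 states the algorithm and the theorem, Section 3 introduces the marks on which the proof rests, and Section 4 derives the bound for DNF counting. The proof is in the Appendix and relies on no outside result.

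## 2. The Self-adjusting Coverage Algorithm for the Union of Sets Problem

Let
$$U=\{(s,i): 1\le i\le m,\ s\in D_i\},\qquad \mu=|D|/|U|.$$
The number $|U|=\sum_i|D_i|$ is known. To draw a uniform pair from $U$, we draw $i$ with probability $|D_i|/|U|$ and then draw $s$ uniformly from $D_i$. The algorithm of [KLM, Section 5] takes a real parameter $T>0$ and can be written as follows. All draws are independent.

SELF-ADJUSTING COVERAGE ALGORITHM.

```
N ← 0;  S ← 0
draw (s,i) uniformly from U
for r = 1, ..., ⌊T⌋ do                    {step r}
    draw j uniformly from {1, ..., m}
    if s ∈ D_j then                       {the trial is completed}
        N ← N + 1;  S ← r
        draw a new (s,i) uniformly from U
```

A *trial* consists of the steps spent on one pair. At the end, $N$ is the number of completed trials and $S$ is the step at which the last of them was completed. (In [KLM] these are called $N_T$ and TOTAL.) The two estimators of $|D|$ are
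$$\tilde Y=\frac{S\,|U|}{mN},\qquad \tilde Y'=\frac{T\,|U|}{mN}.$$
We count a run with $N=0$ as a failure.

**SELF-ADJUSTING COVERAGE ALGORITHM THEOREM.** *Let $0<\varepsilon<1$, $0<\delta<1$, and $T\ge 8(1+\varepsilon)m\ln(2/\delta)/\varepsilon^2$. Then*
$$\Pr\big[(1-\varepsilon)|D|\le\tilde Y\le\tilde Y'\le(1+\varepsilon)|D|\big]\ge1-\delta .$$

*Proof.* In the Appendix. □

Theorem I of [KLM] is the assertion about $\tilde Y'$ when $T$ equals this bound. Theorem II is the assertion about $\tilde Y$ for the larger value $T=8(1+\varepsilon)m\ln(3/\delta)/((1-\varepsilon^2/8)\varepsilon^2)$.

The proof in [KLM] classifies the elements of $D$ by the number of sets containing them and computes the moment generating function of the length of a trial. It estimates this function separately for positive and negative arguments (Lemmas 7 and 9) and derives two tail bounds (Corollaries 8 and 10). It then converts these into bounds on $N$, once for each theorem. The extensions to approximate oracles in [BF, ACD] build on that proof.

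Shorter analyses have been obtained by changing the algorithm. The closest in spirit is that of Burkhardt, Harris, and Schmitt [BHS]. Their trials succeed with probability exactly $\mu$, so binomial tail bounds apply directly, but their bound on the work holds in expectation and has an extra factor $\log(2/\mu)$. The streaming algorithm of [MVC] also has a simple analysis, and it too pays logarithmic factors. We show that binomial variables are already present in the original algorithm.

## 3. Counting Marked Steps in Two Ways

For $s\in D$ and $1\le j\le m$, put $f(s,j)=1$ if $D_j$ is the first set in the list $D_1,\dots,D_m$ that contains $s$, and $f(s,j)=0$ otherwise. This function is due to Karp and Luby [KL], and the self-adjusting algorithm was designed to avoid evaluating it. We use it only in the analysis, through the following property:

$$\text{for each } s\in D \text{ there is exactly one } j \text{ with } f(s,j)=1, \text{ and this } j \text{ satisfies } s\in D_j. \tag{1}$$

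A step that tests whether $s\in D_j$ is *marked* if $f(s,j)=1$. Let $A$ be the number of marked steps.

The idea of the proof is as follows. Whichever element is being tested, a step is marked with probability $1/m$, so $A$ should be near $T/m$. On the other hand, only the last step of a trial can be marked. A trial ends at a pair $(s,j)$ that is uniform in $U$, so it contains a mark with probability $\mu$, and $A$ should also be near $\mu N$. The relation $T/m\approx\mu N$ says precisely that $\tilde Y'\approx|D|$.

To obtain the stated constant we make the two counts independent. For the second count we use the pair at which a trial starts, in place of the pair at which it ends. Imagine that an infinite sequence of pairs $(s_1,i_1),(s_2,i_2),\dots$ is drawn in advance, and that trial $k$ uses the $k$th pair. Define
$$B_\ell=f(s_1,i_1)+\dots+f(s_\ell,i_\ell).$$
Then $A$ is independent of every $B_\ell$ (Lemma 1). Moreover, exchanging the starting index and the final index of each completed trial interchanges $A$ and $B_N$ and leaves $N$ unchanged (Lemma 2).

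EXAMPLE. Let $D_1=D_3=\{u\}$, $D_2=\{v\}$, and $T=6$. The table shows a run and its image under the exchange. A star indicates that $f=1$.

| Trial | Pair | Indices tested | Pair after exchange | Indices after exchange |
|---|---|---|---|---|
| 1 | $(u,3)$ | $2,\ 1^*$ | $(u,1)^*$ | $2,\ 3$ |
| 2 | $(v,2)^*$ | $3,\ 1,\ 2^*$ | $(v,2)^*$ | $3,\ 1,\ 2^*$ |
| 3 (unfinished) | $(u,3)$ | $2$ | $(u,3)$ | $2$ |

Both runs have $N=2$. The first has $(A,B_N)=(2,1)$ and the second has $(A,B_N)=(1,2)$.

## 4. Applications to DNF Counting and DNF Probability

Consider a DNF formula with $n$ variables and $m$ clauses. We use the implementation of [KLM], charging unit cost for arithmetic operations and random draws. After discarding repeated and contradictory clauses we have $m\le 3^n$, and a clause with $c$ literals has $2^{n-c}$ satisfying assignments. This preprocessing takes $O(nm)$ time. To draw a pair, we select a clause by binary search in the partial sums of these numbers and give random values to the variables outside the clause. Drawing a pair and testing a clause each take $O(n)$ time. The theorem thus gives an $\varepsilon,\delta$ approximation algorithm for DNF counting with worst-case running time $O(nm\ln(2/\delta)/\varepsilon^2)$.

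The theorem also holds when each $s\in D$ has a positive weight, $|\cdot|$ denotes total weight, and a pair $(s,i)$ is drawn with probability proportional to the weight of $s$. Indeed, $f$ still equals $1$ on a random pair with probability $\mu$, and the exchange still preserves probabilities because it changes none of the $s_k$. The proof uses nothing else about the distribution of the pairs. Taking the weight of an assignment to be its probability gives the result of [KLM, Section 6] for the DNF probability problem.

## 5. Summary

Both theorems of [KLM] follow from one observation about independence and one bijection. Apart from the function $f$, three ingredients are borrowed. Bounding a probability by an exponential moment is the method of Bernstein and Chernoff [Ch]. Exchanging two identically distributed samples is the classical device of symmetrization, as in [VC]. Controlling $\tilde Y$ by showing that some trial ends shortly before step $T$ follows the proof of Theorem II in [KLM]. To our knowledge, marking the steps of this algorithm and exchanging the two indices of each trial are new.

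## Appendix: Proof of the Theorem

We use $f$, $A$, and $B_\ell$ as defined in Section 3. Let $R=\lfloor T\rfloor$, and let $j_r$ be the index drawn at step $r$.

**LEMMA 1.** *The $R$ steps are marked independently, each with probability $1/m$, and the marks are independent of the sequence of pairs. Consequently, for every integer $\ell\ge0$ and every $z>0$,*
$$E\big[z^{B_\ell-A}\big]\le\exp\Big(\mu\ell\,(z-1)+\frac Rm\Big(\frac1z-1\Big)\Big).$$

*Proof.* Fix all the pairs and $j_1,\dots,j_{r-1}$. This fixes the earlier marks and the element tested at step $r$. By (1), exactly one of the $m$ values of $j_r$ marks step $r$. This proves the first assertion.

Also by (1), $f=1$ on exactly $|D|$ pairs of $U$. So $B_\ell$ and $A$ are independent binomial variables with parameters $(\ell,\mu)$ and $(R,1/m)$, and
$$E\big[z^{B_\ell-A}\big]=\big(1+\mu(z-1)\big)^{\ell}\,\Big(1+\frac{1/z-1}{m}\Big)^{R}.$$
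Now apply $1+y\le e^y$. □

**LEMMA 2.** *If the event $\mathcal E$ depends only on $N$, then for every $z>0$,*
$$\Pr[\mathcal E]\le E\big[z^{B_N-A}\,\mathbf 1_{\mathcal E}\big].$$

*Proof.* The variables $N$, $A$, and $B_N$ are determined by the first $R$ pairs and $j_1,\dots,j_R$, and all values of these data are equally likely. For each completed trial $k$, let $r(k)$ be its last step, and exchange $i_k$ with $j_{r(k)}$.

Both indices belong to sets containing $s_k$. Hence the new pair lies in $U$, and the test at step $r(k)$ still succeeds. The other tests are unaltered, so the new run breaks into trials at the same steps as the old one. Thus $N$ is unchanged, and a second exchange restores the original data. In particular, the exchange is a bijection that preserves probabilities and $\mathcal E$.

By (1), every marked step completes a trial, so
$$A=\sum_{k=1}^N f(s_k,j_{r(k)}),\qquad B_N=\sum_{k=1}^N f(s_k,i_k).$$
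The exchange interchanges these two sums. Since $(y+1/y)/2\ge1$ for $y>0$,
$$E\big[z^{B_N-A}\,\mathbf 1_{\mathcal E}\big]=E\Big[\frac{z^{B_N-A}+z^{A-B_N}}{2}\,\mathbf 1_{\mathcal E}\Big]\ge\Pr[\mathcal E].\qquad\square$$

**COROLLARY 3.** *Let $x\ge0$ be real. The quantity*
$$\exp\Big(\mu x\,(z-1)+\frac Rm\Big(\frac1z-1\Big)\Big)$$
*is an upper bound on $\Pr[N\le x]$ if $z\ge1$, and on $\Pr[N\ge x]$ if $0<z\le1$.*

*Proof.* Take $\ell=\lfloor x\rfloor$ in the first case and $\ell=\lceil x\rceil$ in the second. In either case $z^{B_N}\le z^{B_\ell}$ on the event in question, and $\ell(z-1)\le x(z-1)$. Apply Lemma 2 and then Lemma 1. □

**SELF-ADJUSTING COVERAGE ALGORITHM THEOREM.** *Let $0<\varepsilon<1$, $0<\delta<1$, and $T\ge 8(1+\varepsilon)m\ln(2/\delta)/\varepsilon^2$. Then, with probability at least $1-\delta$,*
$$(1-\varepsilon)|D|\le\tilde Y\le\tilde Y'\le(1+\varepsilon)|D|.$$

*Proof.* Put $a=T/m$ and $q=\delta/2$. Then $a-1\le R/m\le a$ and $\exp(-a\varepsilon^2/(1+\varepsilon))\le q^8$. We have $\tilde Y'/|D|=a/(\mu N)$ and $\tilde Y=(S/T)\,\tilde Y'\le\tilde Y'$. The conclusion therefore holds whenever
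$$\frac a{1+\varepsilon}<\mu N<(1+\varepsilon)a\qquad\text{and}\qquad S\ge(1-\varepsilon^2)T.$$

Corollary 3 with $z=1+\varepsilon/2$ gives
$$\Pr\Big[\mu N\le\frac a{1+\varepsilon}\Big]\le\exp\Big(-\frac{a\varepsilon^2}{2(1+\varepsilon)(2+\varepsilon)}+\frac{\varepsilon}{2+\varepsilon}\Big)\le e^{1/3}q^{4/3},$$
and with $z=1/(1+\varepsilon/2)$ it gives
$$\Pr\big[\mu N\ge(1+\varepsilon)a\big]\le\exp\Big(-\frac{a\varepsilon^2}{2(2+\varepsilon)}\Big)\le q^2 .$$
If $S<(1-\varepsilon^2)T$, then no step $r$ with $(1-\varepsilon^2)T\le r\le T$ is marked. There are at least $\varepsilon^2T-1$ such steps, so by Lemma 1,
$$\Pr\big[S<(1-\varepsilon^2)T\big]\le e^{-(\varepsilon^2T-1)/m}\le e\,q^8 .$$
Since $q<1/2$, the three bounds add up to at most
$$q\big((e/2)^{1/3}+1/2+e/128\big)<2q=\delta.\qquad\square$$

*Remark.* When $T$ is an integer, the best choice of $z$ gives a smaller constant for $\tilde Y'$. Taking $\mu x=aw^2$ and $z=1/w$, with $w>0$, turns the bound of Corollary 3 into $\exp(-a(1-w)^2)$. The choices $w^2=1/(1+\varepsilon)$ and $w^2=1+\varepsilon$ then show that $\tilde Y'$ is an $\varepsilon,\delta$ approximation for every integer
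$$T\ge\big(1+\sqrt{1+\varepsilon}\,\big)^2\,(1+\varepsilon)\,m\ln(2/\delta)/\varepsilon^2 .$$
The factor that replaces $8$ is less than $6$, and it tends to $4$ as $\varepsilon\to0$.
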